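\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}

\title{A Short Proof of the Tail Asymptotics for the\\
$M_1,M_2/G_1,G_2/1$ Retrial Queue with Priority}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a retrial queue with priority, Type-1 customers wait in a queue, while blocked Type-2
customers retry from an orbit. For the stable $M_1,M_2/G_1,G_2/1$ model with non-preemptive
priority, Liu and Zhao found the tail asymptotics of the stationary queue and orbit sizes given
the state of the server. They assumed that the Type-1 service time has a regularly varying tail
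of index $-a_1<-1$, and that the Type-2 tail is a lighter power or an exponentially damped power,
with the same slowly varying factor. We give a short proof of all five of their formulas, under
the same assumptions and from the same generating functions. The three conditional tails of the
orbit are read off from the unconditional one, which is governed by the workload of an ordinary
$M/G/1$ queue. The proof needs neither Tauberian theorems nor the tail asymptotics of the busy
period, and it treats all $a_1>1$ at once.
\end{abstract}

\section{Introduction}\label{sec:1}

Many service systems let urgent requests wait in line and ask the others to call again. A basic
model for this situation is the $M_1,M_2/G_1,G_2/1$ retrial queue of Falin, Artalejo and
Martin~\cite{FAM}. Customers of Types 1 and 2 reach a single server in independent Poisson streams
of rates $\lambda_1,\lambda_2>0$, and we put $\lambda=\lambda_1+\lambda_2$. A customer who finds
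the server idle is served at once. Otherwise a Type-1 customer joins an unlimited queue, from which
the server takes its next customer whenever possible, and a Type-2 customer joins the orbit. Each
customer in the orbit retries independently at rate $\mu>0$ until it finds the server idle.
Services are never interrupted. The Type-$i$ service time $T_i>0$ has Laplace--Stieltjes
transform (LST) $\beta_i$, and $\rho_i=\lambda_iE(T_i)$. We always assume the stability condition
$\rho=\rho_1+\rho_2<1$.

For background, see Artalejo and G\'omez-Corral~\cite{AG} and, for models with priority, Choi and
Chang~\cite{CC}. Shang, Liu and Li~\cite{SLL} and Masuyama~\cite{Mas} showed, for single-class
queues, that retrials do not change a subexponential queue-length tail to first order. When the two
types share one service time distribution, the tails of the priority model were studied by
Walraevens, Claeys and Phung-Duc~\cite{WCP}, who applied singularity analysis to the conditional
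and unconditional orbit sizes, and by Liu and Zhao~\cite{LZB}, who used stochastic decompositions
and Tauberian theorems.

Our subject is the result of Liu and Zhao~\cite{LZ} for different service time distributions.
(A journal version is \cite{LZJ}; our numbered references and comparisons are to \cite{LZ}.) For a
regularly varying Type-1 tail and a lighter Type-2 tail, as specified in Assumptions A1 and A2
below, they determined the exact asymptotics of the following stationary tails:
\begin{description}
\item[PO-0, PO-1, PO-2] the orbit size, given that the server is idle, serves Type 1, or serves
Type 2;
\item[PQ-1, PQ-2] the queue length, given that the server serves Type 1 or Type 2.
\end{description}
They split the joint conditional distributions into independent components and estimate each
component. This uses the busy-period asymptotics of de Meyer and Teugels~\cite{dMT}, several
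theorems on random sums and mixed Poisson distributions, and, for PO-0, a theorem of Liu, Min and
Zhao~\cite{LMZ}. The longest part concerns one component of PO-1. It is handled by complete
monotonicity and two Tauberian arguments, one for integer and one for non-integer index.

We prove the same five formulas (Theorems~\ref{thm:idle} and~\ref{thm:busy}) without those results.
Two observations shorten the argument. First, the \emph{unconditional} orbit size has a two-term
decomposition, whose main term is a compound Poisson process evaluated at an $M/G/1$ workload. Once
its tail is known, PO-2 follows by adding a negligible term, PO-1 by a subtraction, and PO-0 by a
summation by parts. Second, the two implicitly defined variables in this decomposition matter only
through a moment bound. Each satisfies an identity that raises the order of a finite moment by one,
so one short induction gives the bound for both (Lemma~\ref{lem:mom}). Beyond elementary
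probability, we quote only the generating functions of \cite{FAM}, from which \cite{LZ} also
starts, the functional equation of the $M/G/1$ busy period, and three textbook properties of slowly
varying functions.

Section~\ref{sec:2} records the generating functions and the assumptions. Section~\ref{sec:3}
turns the generating functions into distributional identities, and Section~\ref{sec:4} derives the
tails. The appendix proves the general facts on regular variation that are used along the way.

\section{Preliminary}\label{sec:2}

We largely keep the notation of \cite{LZ}. In steady state, $R_{que}$ and $R_{orb}$ count the
customers waiting in the queue and in the orbit. The variable $I_{ser}$ is the type of the customer
in service, with $I_{ser}=0$ for an idle server. The random variable (r.v.) $R_0$ has the law of
$R_{orb}$ given $I_{ser}=0$. For $i=1,2$, the pair $(R_{i1},R_{i2})$ has the law of
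$(R_{que},R_{orb})$ given $I_{ser}=i$. Their probability generating functions (PGFs) are $R_0(z)$
and $R_i(x,z)$.

Let $h(z)$ be the unique root in $[0,1]$ of $h=\beta_1(\lambda-\lambda_1h-\lambda_2z)$, and write
\[
s=\lambda_1(1-x)+\lambda_2(1-z),\qquad
\sigma=\sigma(z)=\lambda_1(1-h(z))+\lambda_2(1-z),
\]
so that $h(z)=\beta_1(\sigma)$. We use the following result of \cite{FAM}, as recorded in
\cite[(2.1)--(2.7)]{LZ}. The server states $0,1,2$ have probabilities $1-\rho,\rho_1,\rho_2$, and
for $0\le x\le1$, $0\le z<1$, $x\ne h(z)$,
\begin{align}
R_0(z)&=\exp\left\{-\frac1\mu\int_z^1
\frac{\lambda-\lambda_1h(u)-\lambda_2\beta_2(\sigma(u))}{\beta_2(\sigma(u))-u}\,du\right\},
\label{F0}\\
\rho_1R_1(x,z)&=\frac{(1-\rho)W}{(\beta_2(\sigma)-z)(x-\beta_1(s))}\cdot
\frac{1-\beta_1(s)}{s}\cdot R_0(z),\label{F1}\\
\rho_2R_2(x,z)&=\frac{(1-\rho)\sigma}{\beta_2(\sigma)-z}\cdot\frac{1-\beta_2(s)}{s}\cdot R_0(z),
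\label{F2}
\end{align}
where
\[
W=[\lambda-\lambda_1h(z)-\lambda_2\beta_2(\sigma)](\beta_2(s)-z)
-[\lambda-\lambda_1x-\lambda_2\beta_2(s)](\beta_2(\sigma)-z).
\]
The two square brackets equal $\sigma-\lambda_2(\beta_2(\sigma)-z)$ and
$s-\lambda_2(\beta_2(s)-z)$. Hence
\begin{equation}\label{W}
W=\sigma(\beta_2(s)-z)-s(\beta_2(\sigma)-z).
\end{equation}

\subsection{Probabilistic interpretation for $\sigma(z)$, and two workloads}

The $M/G/1$ queue fed by Type-1 customers alone has an a.s.\ finite busy period, whose LST
satisfies $\alpha(u)=\beta_1(u+\lambda_1-\lambda_1\alpha(u))$; see
\cite[Sections XIII.4 and XIV.4]{Feller}. Thus $h(z)=\alpha(\lambda_2-\lambda_2z)$, the PGF of a
mixed Poisson distribution. As in \cite{LZ}, let $X_g$ have the PGF
$g(z)=(\lambda_1h(z)+\lambda_2z)/\lambda$. Let $A(t)$ be a compound Poisson process with rate
$\lambda$ and batches distributed as $X_g$. Since $\sigma=\lambda(1-g(z))$,
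\[
E(z^{A(t)})=e^{-\sigma t}.
\]
So if $T\ge0$ is independent of $A$ and has LST $\phi$, then $A(T)$ has PGF $\phi(\sigma(z))$.
Likewise $N_b(T)$ has PGF $\phi(b-bz)$, where $N_b$ is a Poisson process of rate $b$. Below, all
variables and processes on the right side of an equality in distribution $\eqd$ are independent,
and random times are independent of the processes evaluated at them.

Let $T_i^{(e)}$ have the equilibrium density $P\{T_i>t\}/E(T_i)$. Its LST $\beta_i^{(e)}$ satisfies
\begin{equation}\label{eq}
\lambda_i(1-\beta_i(u))=\rho_i\,u\,\beta_i^{(e)}(u).
\end{equation}
Let $V_1$ and $V$ have the LSTs
\[
\omega_1(u)=\frac{1-\rho_1}{1-\rho_1\beta_1^{(e)}(u)},\qquad
\omega(u)=\frac{1-\rho}{1-\rho_1\beta_1^{(e)}(u)-\rho_2\beta_2^{(e)}(u)}.
\]
These are the Pollaczek--Khinchine transforms of the $M/G/1$ workload with Type-1 input only and
with both inputs. Expanding the fractions shows that both variables are geometric sums. For $V_1$,
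the terms are copies of $T_1^{(e)}$, and their mean number is $\rho_1/(1-\rho_1)$. For $V$, each
term is a copy of $T_i^{(e)}$ with probability $\rho_i/\rho$, and their mean number is
$\rho/(1-\rho)$.

\subsection{Assumptions on service times}

Fix a function $L$ that is slowly varying at infinity. The assumptions of \cite{LZ}, in force from
now on, are that as $t\to\infty$,
\begin{description}
\item[A1.] $P\{T_1>t\}\sim t^{-a_1}L(t)$, with $a_1>1$;
\item[A2.] $P\{T_2>t\}\sim e^{-rt}t^{-a_2}L(t)$, with either $r=0$ and $a_2>a_1$, or $r>0$ and
$a_2\in\mathbb R$.
\end{description}

\section{Stochastic decompositions}\label{sec:3}

From $h(z)=\beta_1(\sigma)$ and \eqref{eq} we get
\begin{equation}\label{k1}
\lambda_2(1-z)=\sigma-\lambda_1(1-\beta_1(\sigma))=\frac{(1-\rho_1)\sigma}{\omega_1(\sigma)}.
\end{equation}
Subtracting $\lambda_2(1-\beta_2(\sigma))=\rho_2\sigma\beta_2^{(e)}(\sigma)$ gives
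\begin{equation}\label{k2}
\lambda_2(\beta_2(\sigma)-z)=\frac{(1-\rho)\sigma}{\omega(\sigma)}.
\end{equation}
By \eqref{W}, \eqref{eq} and \eqref{k2}, formulas \eqref{F1} and \eqref{F2} become
\begin{align}
\rho_1R_1(x,z)&=\frac{1-\beta_1(s)}{x-\beta_1(s)}
\left[\left(\frac{\lambda_2(1-z)}{s}-\rho_2\beta_2^{(e)}(s)\right)\omega(\sigma)-(1-\rho)\right]
R_0(z),\label{G1}\\
R_2(x,z)&=\beta_2^{(e)}(s)\,\omega(\sigma)\,R_0(z).\label{G2}
\end{align}

\subsection{Decompositions of the orbit size}

Take $x=1$, so that $s=\lambda_2(1-z)$. Both fractions in \eqref{G1} are then equal to $1$, and
\[
E(z^{R_{orb}})=(1-\rho)R_0(z)+\rho_1R_1(1,z)+\rho_2R_2(1,z)=\omega(\sigma)R_0(z).
\]
Together with \eqref{G2}, this says that
\begin{equation}\label{orb}
R_{orb}\eqd A(V)+R_0,\qquad R_{22}\eqd R_{orb}+N_{\lambda_2}(T_2^{(e)}).
\end{equation}

\begin{remark}
In the priority queue without retrials, the low-priority waiting time has the LST
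$\omega(u+\lambda_1-\lambda_1\alpha(u))$; see Abate and Whitt~\cite{AW}. Thus $A(V)$ is distributed
as the number of Type-2 arrivals during that time, and the first identity in \eqref{orb} is the
familiar decomposition law of retrial queues. In the notation of \cite{LZ}, $A(V)$ is $K_a+K_c$.
\end{remark}

\subsection{Decompositions of the queue length}

Fix $x<1$ and let $z\uparrow1$. Then $\sigma\to0$, and in the limit $s=\lambda_1(1-x)$. By
\eqref{eq}, the first fraction in \eqref{G1} becomes
$-\rho_1\beta_1^{(e)}(s)/(1-\rho_1\beta_1^{(e)}(s))$. With $\vartheta=\rho_2/(1-\rho_1)<1$, we obtain
\[
R_1(x,1)=\beta_1^{(e)}(s)\,\omega_1(s)\,\big(1-\vartheta+\vartheta\beta_2^{(e)}(s)\big),\qquad
R_2(x,1)=\beta_2^{(e)}(s).
\]
If $\chi$ is a Bernoulli r.v.\ with mean $\vartheta$, it follows that
\begin{equation}\label{que}
R_{11}\eqd N_{\lambda_1}\big(T_1^{(e)}+V_1+\chi T_2^{(e)}\big),\qquad
R_{21}\eqd N_{\lambda_1}(T_2^{(e)}).
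\end{equation}
Equivalent representations of these two marginals appear in \cite{LZ}.

\subsection{Two identities for $X_g$ and $R_0$}

Put $m=\lambda_2/(1-\rho_1)$. Equation \eqref{k1} can be written as
$\lambda(1-g(z))/(1-z)=m\,\omega_1(\sigma)$. Comparing coefficients of $z^j$ gives
\begin{equation}\label{upX}
\lambda P\{X_g>j\}=mP\{A(V_1)=j\},\qquad j\ge0.
\end{equation}
Summing over $j$ shows that $E(A(1))=\lambda E(X_g)=m$.

The integrand in \eqref{F0}, at $u=z$, is $\sigma/(\beta_2(\sigma)-z)-\lambda_2$. Differentiating
\eqref{F0} and using \eqref{k2}, we find
\[
\mu(1-\rho)R_0'(z)=\lambda_2\big[\omega(\sigma)-(1-\rho)\big]R_0(z)
=\lambda_2E(z^{R_{orb}};\,I_{ser}\ne0).
\]
In terms of coefficients, this is the usual balance between departures from the orbit and entries
into it:
\begin{equation}\label{upR}
\mu(1-\rho)(j+1)P\{R_0=j+1\}=\lambda_2P\{R_{orb}=j,\ I_{ser}\ne0\},\qquad j\ge0.
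\end{equation}

\section{Tail Asymptotics}\label{sec:4}

Let $\ell(t)=\lambda_1t^{-a_1+1}L(t)/(a_1-1)$. Since
$\rho_iP\{T_i^{(e)}>t\}=\lambda_i\int_t^\infty P\{T_i>u\}\,du$, Karamata's theorem and the
assumptions give
\begin{equation}\label{Te}
\rho_1P\{T_1^{(e)}>t\}\sim\ell(t),\qquad P\{T_2^{(e)}>t\}=o(\ell(t)).
\end{equation}
Applying Lemma~\ref{lem:sum}(ii) to the geometric sums $V_1$ and $V$, we recover the classical
estimates
\begin{equation}\label{V}
P\{V_1>t\}\sim\frac{\ell(t)}{1-\rho_1},\qquad P\{V>t\}\sim\frac{\ell(t)}{1-\rho}.
\end{equation}
The letter $C$ denotes a finite constant that may change from one occurrence to the next.

\subsection{Asymptotic tail probability of the r.v.\ $R_{orb}$}

\begin{proposition}\label{prop}
As $j\to\infty$, we have $P\{R_0>j\}=o(\ell(j))$ and
\[
P\{R_{orb}>j\}\sim\kappa\,j^{-a_1+1}L(j),\qquad\text{where}\quad
\kappa=\frac{\lambda_1\lambda_2^{a_1-1}}{(1-\rho)(a_1-1)(1-\rho_1)^{a_1-1}}.
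\]
\end{proposition}

The proof rests on the following moment bound.

\begin{lemma}\label{lem:mom}
If $1\le\nu<a_1$, then $E(X_g^\nu)<\infty$ and $E(R_0^\nu)<\infty$.
\end{lemma}

\begin{proof}
Summing \eqref{upX} and \eqref{upR} over $j$ settles the case $\nu=1$. Suppose that both moments
are finite for some $\nu\ge1$, and take $0<\gamma\le\nu$ with $\gamma<a_1-1$. By
Lemma~\ref{lem:time}(i) and Jensen's inequality, $E(A(t)^\gamma)\le C(1+t)^\gamma$. By \eqref{V},
$V_1$ and $V$ have finite moments of order $\gamma$. Hence so do $A(V_1)$, $A(V)$ and, by
\eqref{orb}, $R_{orb}$. Multiplying \eqref{upX} and \eqref{upR} by $j^\gamma$ and summing, we get
\[
\sum_jj^\gamma P\{X_g>j\}<\infty,\qquad\sum_jj^\gamma(j+1)P\{R_0=j+1\}<\infty.
\]
So $X_g$ and $R_0$ have finite moments of order $\gamma+1$. The claim thus passes from $\nu$ to
every exponent in $(1,\nu+1]$ that is less than $a_1$, and finitely many steps reach any exponent
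in $[1,a_1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Choose $\nu$ with $\max(1,a_1-1)<\nu<a_1$. By Lemma~\ref{lem:mom} and Markov's inequality,
$P\{R_0>j\}=O(j^{-\nu})=o(\ell(j))$. Lemma~\ref{lem:mom} also lets us apply
Lemma~\ref{lem:time}(ii) to $A$ and $V$, with $d=a_1-1$. This gives
\[
P\{A(V)>j\}\sim\frac{m^{a_1-1}\ell(j)}{1-\rho}=\kappa\,j^{-a_1+1}L(j).
\]
The result follows from \eqref{orb} and Lemma~\ref{lem:sum}(i).
\end{proof}

\subsection{Asymptotic tail probability of the r.v.\ $R_0$}

By Proposition~\ref{prop},
\[
G_j:=P\{R_{orb}\ge j,\ I_{ser}\ne0\}=P\{R_{orb}\ge j\}-(1-\rho)P\{R_0\ge j\}
\sim\kappa\,j^{-a_1+1}L(j).
\]
Using \eqref{upR}, summation by parts and Karamata's theorem, in that order, we have
\[
\frac{\mu(1-\rho)}{\lambda_2}P\{R_0>j\}=\sum_{k\ge j}\frac{G_k-G_{k+1}}{k+1}
=\frac{G_j}{j+1}-\sum_{k>j}\frac{G_k}{k(k+1)}
\sim\Big(1-\frac1{a_1}\Big)\kappa\,j^{-a_1}L(j).
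\]
Inserting the value of $\kappa$ proves the first theorem.

\begin{theorem}[{\cite[Theorem 4.1]{LZ}}]\label{thm:idle}
Assume $\rho<1$, A1 and A2. As $j\to\infty$,
\[
P\{R_{orb}>j\mid I_{ser}=0\}\sim
\frac{\lambda_1\lambda_2^{a_1}}{a_1\mu(1-\rho)^2(1-\rho_1)^{a_1-1}}\cdot j^{-a_1}L(j).
\]
\end{theorem}

\subsection{Asymptotic tail probabilities of the r.v.s $R_{22}$, $R_{12}$, $R_{11}$ and $R_{21}$}

The batches of a Poisson process are equal to $1$, so Lemma~\ref{lem:time} applies to it with every
$\nu\ge1$.

\paragraph{The r.v.\ $R_{22}$.}
By \eqref{Te} and Lemma~\ref{lem:time}(ii), $P\{N_{\lambda_2}(T_2^{(e)})>j\}=o(\ell(j))$. Hence
\eqref{orb}, Proposition~\ref{prop} and Lemma~\ref{lem:sum}(i) give
$P\{R_{22}>j\}\sim\kappa\,j^{-a_1+1}L(j)$, which is \eqref{PO2} below.

\paragraph{The r.v.\ $R_{12}$.}
By the law of total probability and the estimates just obtained,
\[
\rho_1P\{R_{12}>j\}=P\{R_{orb}>j\}-(1-\rho)P\{R_0>j\}-\rho_2P\{R_{22}>j\}
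\sim(1-\rho_2)\kappa\,j^{-a_1+1}L(j).
\]
This is \eqref{PO1}, because
$\frac{\rho_2}{1-\rho}+\frac1{\rho_1}=\frac{(1-\rho_1)(1-\rho_2)}{\rho_1(1-\rho)}$.

\paragraph{The r.v.\ $R_{11}$.}
By \eqref{Te}, \eqref{V} and Lemma~\ref{lem:sum}(i),
\[
P\{T_1^{(e)}+V_1+\chi T_2^{(e)}>t\}\sim\Big(\frac1{\rho_1}+\frac1{1-\rho_1}\Big)\ell(t)
=\frac{\ell(t)}{\rho_1(1-\rho_1)}.
\]
By \eqref{que} and Lemma~\ref{lem:time}(ii), passing to $R_{11}$ multiplies this tail by
$\lambda_1^{a_1-1}$. This gives \eqref{PQ1}.

\paragraph{The r.v.\ $R_{21}$.}
If $r=0$, Karamata's theorem gives
$P\{T_2^{(e)}>t\}\sim\frac{\lambda_2}{\rho_2(a_2-1)}t^{-a_2+1}L(t)$. The first case of \eqref{PQ2}
then follows from \eqref{que} and Lemma~\ref{lem:time}(ii).

If $r>0$, put $f(t)=e^{rt}P\{T_2>t\}\sim t^{-a_2}L(t)$. Conditioning in \eqref{que} on the
$(j+1)$st epoch of $N_{\lambda_1}$, we have
\begin{align*}
P\{R_{21}>j\}&=\int_0^\infty\frac{\lambda_1^{j+1}t^je^{-\lambda_1t}}{j!}\cdot
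\frac{\lambda_2}{\rho_2}\int_0^\infty e^{-r(t+u)}f(t+u)\,du\,dt\\
&=\frac{\lambda_2}{\rho_2r}\Big(\frac{\lambda_1}{\lambda_1+r}\Big)^{j+1}E f(\tau_j),
\end{align*}
where $\tau_j$ is the $(j+1)$st epoch of $N_{\lambda_1+r}$ plus an independent exponential r.v.\ of
rate $r$. Here $\tau_j/j\to1/(\lambda_1+r)$ a.s. Each positive moment of $(1+\tau_j)/j$ is bounded
in $j\ge1$ by Minkowski's inequality. Each negative moment is bounded by \eqref{small}, applied to
$N_{\lambda_1+r}$, since the exponential term only increases $\tau_j$. Lemma~\ref{lem:avg} now gives
$Ef(\tau_j)\sim(\lambda_1+r)^{a_2}j^{-a_2}L(j)$, and with it the second case of \eqref{PQ2}.

\medskip
We have proved the second theorem.

\begin{theorem}[{\cite[Theorem 4.2]{LZ}}]\label{thm:busy}
Assume $\rho<1$, A1 and A2. As $j\to\infty$,
\begin{align}
P\{R_{que}>j\mid I_{ser}=1\}&\sim
\frac{\lambda_1^{a_1}}{\rho_1(1-\rho_1)(a_1-1)}\cdot j^{-a_1+1}L(j),\label{PQ1}\\
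P\{R_{orb}>j\mid I_{ser}=1\}&\sim\left[\frac{\rho_2}{1-\rho}+\frac1{\rho_1}\right]
\frac{\lambda_1\lambda_2^{a_1-1}}{(a_1-1)(1-\rho_1)^{a_1}}\cdot j^{-a_1+1}L(j),\label{PO1}\\
P\{R_{que}>j\mid I_{ser}=2\}&\sim
\begin{cases}
\dfrac{\lambda_2\lambda_1^{a_2-1}}{\rho_2(a_2-1)}\cdot j^{-a_2+1}L(j),&r=0,\\[3mm]
\dfrac{\lambda_2\lambda_1(\lambda_1+r)^{a_2-1}}{\rho_2r}
\Big(\dfrac{\lambda_1}{\lambda_1+r}\Big)^{j}j^{-a_2}L(j),&r>0,
\end{cases}\label{PQ2}\\
P\{R_{orb}>j\mid I_{ser}=2\}&\sim
\frac{\lambda_1\lambda_2^{a_1-1}}{(1-\rho)(a_1-1)(1-\rho_1)^{a_1-1}}\cdot j^{-a_1+1}L(j).
\label{PO2}
\end{align}
\end{theorem}

\begin{remark}
Outside the proof of \eqref{PQ2}, Assumption A2 entered only through the second relation in
\eqref{Te}. Hence Theorem~\ref{thm:idle}, \eqref{PQ1}, \eqref{PO1} and \eqref{PO2} remain true when
A2 is weakened to $P\{T_2>t\}=o(P\{T_1>t\})$.
\end{remark}

We close with an interpretation of the constants. Proposition~\ref{prop} says that
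$P\{R_{orb}>j\}\sim P\{mV>j\}$. With Type-1 arrivals going first, a unit of work takes on average
$1/(1-\rho_1)$ units of time to clear, and on average $m$ Type-2 customers arrive meanwhile. By
\eqref{PO2} and \eqref{PO1}, given a very large orbit, the server is serving Type 2 with limiting
probability $\rho_2$, its usual share, and Type 1 with limiting probability $1-\rho_2$. The idle
state is rarer by a factor of order $1/j$, because $j$ customers in the orbit retry at total rate
$j\mu$.

\appendix
\section{Appendix}

\subsection{Definitions and standard facts}

A positive measurable function $L$ is \emph{slowly varying} if $L(yt)/L(t)\to1$ as $t\to\infty$ for
every $y>0$. After changing $L$ on a bounded interval, we may assume that $L$ and $1/L$ are bounded
on bounded sets. We use the following facts from Bingham, Goldie and
Teugels~\cite[Theorems 1.2.1 and 1.5.6, Proposition 1.5.10]{BGT}.
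\begin{description}
\item[Uniform convergence.] The limit $L(yt)/L(t)\to1$ is uniform for $y$ in compact subsets of
$(0,\infty)$.
\item[Potter's bound.] For each $\varepsilon>0$ there is $C$ such that
$L(yt)/L(t)\le C\max(y^{\varepsilon},y^{-\varepsilon})$ for all $y,t>0$.
\item[Karamata's theorem.] If $a>1$, then $\int_t^\infty u^{-a}L(u)\,du\sim t^{-a+1}L(t)/(a-1)$.
By uniform convergence, the same holds for $\sum_{k>t}k^{-a}L(k)$.
\end{description}
When $c=0$, we read $f(t)\sim c\,t^{-d}L(t)$ as $f(t)=o(t^{-d}L(t))$. If $f\ge0$ is bounded on
bounded sets and $f(t)\sim c\,t^{-d}L(t)$ with $c\ge0$, then $f(t)\le C(1+t)^{-d}L(1+t)$ for all
$t\ge0$. So, by Potter's bound, for each $\varepsilon>0$ there is $C$ such that
\begin{equation}\label{potter}
\frac{f(t)}{u^{-d}L(u)}\le C\big(y^{-d-\varepsilon}+y^{-d+\varepsilon}\big),\qquad
y=\frac{1+t}{u},\quad t\ge0,\ u>0.
\end{equation}

\subsection{Sums and random times}

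No novelty is claimed for the next three lemmas. The first is classical; see
\cite[Section VIII.8]{Feller} for part (i). The second uses domination by Potter's bound, as in the
usual proof of Breiman's lemma~\cite{Bre}. Results of the type of the third are in Asmussen,
Kl\"uppelberg and Sigman~\cite{AKS} and Robert and Segers~\cite{RS}.

\begin{lemma}\label{lem:sum}
Let $X_1,X_2,\ldots$ be independent non-negative r.v.s with $P\{X_i>t\}\sim c_it^{-d}L(t)$, where
$d>0$ and $c_i\ge0$. Put $S_n=X_1+\dots+X_n$.
\begin{enumerate}
\item[(i)] For each $n$, $P\{S_n>t\}\sim(c_1+\dots+c_n)t^{-d}L(t)$.
\item[(ii)] If the $X_i$ are identically distributed and $J$ is an independent geometric r.v.\ on
$\{0,1,\ldots\}$, then $P\{S_J>t\}\sim E(J)\,c_1t^{-d}L(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) It suffices to treat $n=2$. With $\bar F_i(t)=P\{X_i>t\}$ and $0<\delta<1/2$,
\[
\bar F_1(t)+\bar F_2(t)-\bar F_1(t)\bar F_2(t)\le P\{S_2>t\}
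\le\bar F_1(t-\delta t)+\bar F_2(t-\delta t)+\bar F_1(\delta t)\bar F_2(\delta t).
\]
Divide by $t^{-d}L(t)$, let $t\to\infty$, and then let $\delta\downarrow0$.

(ii) By \eqref{potter} with $\varepsilon=d$, we have
$P\{S_n>t\}\le n\bar F_1(t/n)\le Cn(n^{2d}+1)\,t^{-d}L(t)$. All moments of $J$ are finite, so the
claim follows from (i) and dominated convergence.
\end{proof}

\begin{lemma}\label{lem:avg}
Let $f\ge0$ be measurable and bounded on bounded subsets of $[0,\infty)$, with
$f(t)\sim c\,t^{-d}L(t)$ for some $c\ge0$ and $d\in\mathbb R$. Let $\tau_j\ge0$ be r.v.s with
$\tau_j/j\to1/b\in(0,\infty)$ a.s., and put $Y_j=(1+\tau_j)/j$. If
$\sup_{j\ge1}E(Y_j^{-\gamma})<\infty$ for each $\gamma$ in a neighbourhood of $d$, then
$Ef(\tau_j)\sim c\,b^dj^{-d}L(j)$.
\end{lemma}

\begin{proof}
By uniform convergence, $\xi_j=f(\tau_j)/(j^{-d}L(j))\to cb^d$ a.s. Choose $\varepsilon>0$ so small
that both numbers $(1+\varepsilon)(d\pm\varepsilon)$ lie in the given neighbourhood. By
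\eqref{potter}, $\xi_j\le C(Y_j^{-d-\varepsilon}+Y_j^{-d+\varepsilon})$, so
$\sup_jE(\xi_j^{1+\varepsilon})<\infty$. The $\xi_j$ are therefore uniformly integrable, and
$E(\xi_j)\to cb^d$.
\end{proof}

\begin{lemma}\label{lem:time}
Let $B(t)$ be a compound Poisson process whose batch size $X\ge0$ satisfies $E(X^\nu)<\infty$ for
some $\nu\ge1$, and suppose that $b=E(B(1))>0$.
\begin{enumerate}
\item[(i)] $E(B(t)^\nu)\le C(1+t)^\nu$ for all $t\ge0$.
\item[(ii)] If $T\ge0$ is independent of $B$ and $P\{T>t\}\sim c\,t^{-d}L(t)$, with $c\ge0$ and
$0<d<\nu$, then $P\{B(T)>j\}\sim c\,b^dj^{-d}L(j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N$ be the number of batches in $(0,1]$. Minkowski's inequality, applied given $N$, yields
$E(B(1)^\nu)\le E(N^\nu)E(X^\nu)<\infty$. Applied to increments over unit intervals, it yields
$E(B(t)^\nu)\le\lceil t\rceil^\nu E(B(1)^\nu)$.

(ii) Let $\tau_j=\inf\{t:B(t)>j\}$, so that $\{B(t)>j\}=\{\tau_j\le t\}$. Then
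$P\{B(T)>j\}=Ef(\tau_j)$ with $f(t)=P\{T\ge t\}$. This function lies between $P\{T>t\}$ and
$P\{T>t-1\}$, so $f(t)\sim c\,t^{-d}L(t)$. By the strong law of large numbers, $B(t)/t\to b$ and
hence $\tau_j/j\to1/b$ a.s. Put $Y_j=(1+\tau_j)/j$. For $y\ge1/j$, Markov's inequality and (i) give
\begin{equation}\label{small}
P\{Y_j\le y\}=P\{B(jy-1)>j\}\le Cy^\nu,
\end{equation}
with $C$ independent of $j$. For $y<1/j$ we have $P\{Y_j\le y\}=0$. Thus
$\sup_jE(Y_j^{-\gamma})<\infty$ whenever $0<\gamma<\nu$, and Lemma~\ref{lem:avg} applies.
\end{proof}

\end{document}
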